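# On estimating a centre of symmetry when its score function cannot be estimated

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Klaassen, van der Vaart and van Zwet (1988) strengthened the Cramér–Rao inequality for unbiased estimators in models with a sufficient statistic for the nuisance parameter. Their additional term measures how well the conditional score function can be estimated. Once the reference to a particular estimator is removed, this term can at most double the bound. Under the same assumptions we lift this ceiling by replacing the Fisher information by its estimable part, and we determine how far the resulting inequality is sharp.

The test case is the centre of symmetry of an unknown bounded density with bounded support. Its $L_2$ and Hellinger moduli of continuity are both of exact order $t^\alpha$, $0<\alpha<1$, down to a scale $\varepsilon$ below which it is smooth. When the constant defining this class is large enough, we find the order of the minimax mean squared error for all sample sizes $N$ and all $\varepsilon$. The new bound has this order, uniformly in $N$ and $\varepsilon>0$, if and only if $\alpha>1/4$. For $\varepsilon=0$ the order is $N^{-3/(2\alpha+1)}$, $(N^2\log N)^{-1}$ or $N^{-4/(4\alpha+1)}$, according as $\alpha$ is above, at or below $1/4$, and it is attained by an unbiased estimator that does not depend on $\alpha$.

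## 2. AN INEQUALITY OF CRAMÉR–RAO TYPE AND ITS SHARPNESS

Let $X_1,\dots,X_N$ be i.i.d. with density $f(\cdot;\eta,\theta)$ with respect to a $\sigma$-finite measure $\mu$. Here $\theta$ lies in an open subset of $\mathbb R$ and $\eta\in H$. We adopt the assumptions of Klaassen, van der Vaart and van Zwet (1988), henceforth KVZ.

**(A)** For each $\theta$, a statistic $\psi(X_1;\theta)$ is sufficient for $\eta$. The root $f^{1/2}$ is differentiable in quadratic mean in $\theta$, with score function $\tau$.

**(B)** The estimator $T_N$ is unbiased for $\theta$. Whenever $E_{\eta\theta}T_N^2$ is finite, this second moment is bounded on a total variation neighbourhood of $f(\cdot;\eta,\theta)$ in the model.

The effective score function $\tau_E$ is $\tau$ minus its projection on the closed linear span of the score functions for $\eta$, all of which are functions of $\psi$. The conditional score function is $\tau_C=\tau-E(\tau\mid\psi)$. We assume that $I_E=E\tau_E^2$ is positive, and note that $E\tau_C^2\le I_E$. For an estimator $\hat g(x)=\hat g(x;X_1,\dots,X_N)$ of a function $g$, write
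$$\Delta_{\eta\theta}(\hat g,g)=E_{\eta\theta}\int(\hat g-g)^2f(\cdot;\eta,\theta)\,d\mu .$$
KVZ derive from $T_N$ an estimator $J_N$, which may depend on $\theta$ but not on $\eta$, such that
$$N\sigma^2_{\eta\theta}(T_N)\ge 1/I_E+\Delta_{\eta\theta}(J_N,\tau_C/I_E).\tag{2.1}$$
The case $\tau_C=\tau$ is due to Klaassen and van Zwet (1985), and an asymptotic counterpart to Klaassen (1987).

To obtain a bound that is free of $T_N$, one retains only the existence of $J_N$. But the choice $J_N=0$ makes the right-hand side of (2.1) at most $2/I_E$, however hard the score function is to estimate. We therefore charge the error to the information itself. Define the *estimable information*
$$I_N^*(\theta)=\sup_{\hat\tau}\ \inf_{\eta\in H}\ \{I_E(\eta,\theta)-\Delta_{\eta\theta}(\hat\tau,\tau_C)\},\tag{2.2}$$
where the supremum is over all estimators of $\tau_C$ for known $\theta$.

**Theorem 2.1.** *Under (A) and (B), for every $(\eta,\theta)$ and every $\lambda>0$,*
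$$\lambda^2N\sigma^2_{\eta\theta}(T_N)\ge 2\lambda-I_E+\Delta_{\eta\theta}(\lambda J_N,\tau_C).\tag{2.3}$$
*Consequently, for every $\theta$,*
$$\sup_{\eta\in H}\sigma^2_{\eta\theta}(T_N)\ge \frac1{NI_N^*(\theta)}.\tag{2.4}$$

For $\lambda=I_E$, inequality (2.3) is (2.1), and its proof is that of KVZ with one free constant. The substantial question is whether (2.4) gives the right answer when $I_N^*$ is much smaller than $I_E$.

We study this in the model $f(x;\eta,\theta)=\eta(x-\theta)$, $\theta\in\mathbb R$, with $\eta$ symmetric. Let $\|\cdot\|_2$ be the Lebesgue $L_2$-norm. For $0<\alpha<1$ and $0\le\varepsilon\le1$ put
$$\omega(g,t)=\sup_{|u|\le t}\|g(\cdot+u)-g\|_2,\qquad w(t)=t\max(t,\varepsilon)^{\alpha-1}.$$
Let $H=H(\alpha,\varepsilon,L)$ consist of the symmetric densities $\eta\le L$ that vanish outside $[-1,1]$ and satisfy
$$\omega(\eta,t)\ge w(t)/L,\qquad \omega(\eta^{1/2},t)\le Lw(t),\qquad 0<t\le1.\tag{2.5}$$
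From now on $c$ and $C$ denote positive constants that depend only on $\alpha$ and $L$, and $a\asymp b$ means $cb\le a\le Cb$.

Since $\omega(\eta,t)\le2L^{1/2}\omega(\eta^{1/2},t)$, both moduli are of order $w(t)$. If $\varepsilon>0$, letting $t\to0$ shows that $\eta^{1/2}$ has a derivative in $L_2$ and that the Fisher information satisfies $I(\eta)\asymp\varepsilon^{2\alpha-2}$. Then (A) holds with $\psi=|x-\theta|$, we have $\tau_C=\tau_E=\tau$, and $I_N^*$ does not depend on $\theta$. If $\varepsilon=0$, the information is infinite. In either case we consider
$$R_N=\inf_{T_N}\ \sup_{\eta\in H,\ \theta\in\mathbb R}E_{\eta\theta}(T_N-\theta)^2,$$
where the infimum is over all estimators, biased or not.

Define, with $1/0=\infty$,
$$\kappa(\xi)=\min(1,N\xi^{-2\alpha-1}),\qquad \Lambda(s)=\int_0^s\kappa(\xi)\,\xi^{1-2\alpha}\,d\xi,$$
$$s_0=N^{1/(2\alpha+1)},\qquad s_1=N^{2/(4\alpha+1)},\qquad s_*=\min(1/\varepsilon,s_1).$$
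Note that $1\le s_0\le s_1\le N^2$. For $s\le s_0$ we have $\Lambda(s)\asymp s^{2-2\alpha}$, and for $s\ge s_0$
$$\Lambda(s)\asymp\begin{cases}s_0^{2-2\alpha},&\alpha>1/4,\\ N\{1+\log(s/s_0)\},&\alpha=1/4,\\ Ns^{1-4\alpha},&\alpha<1/4.\end{cases}\tag{2.6}$$

The density of $X_1+X_2$ at $2\theta+t$ equals $\|\eta\|_2^2-\frac12\|\eta(\cdot+t)-\eta\|_2^2$. It peaks at $2\theta$, wherever the irregularities of $\eta$ may lie. This suggests estimating $\theta$ by a mode of the pairwise averages. Put
$$K_s(x)=\frac1\pi\int_0^s\kappa(\xi)\cos\xi x\,d\xi,\qquad M(t)=\frac1{N(N-1)}\sum_{i\ne j}K_{s_*}(X_i+X_j-t).\tag{2.7}$$
Let $\hat\theta_N$ be the midpoint of the smallest and the largest maximizer of $u\mapsto M(2u)$ on $[\bar X-1,\bar X+1]$, where $\bar X$ is the sample mean.

Our main result is the following.

**Theorem 2.2.** *Let $0<\alpha<1$. There is an $L_0(\alpha)$ such that for each $L\ge L_0(\alpha)$, uniformly in $N\ge2$ and $\varepsilon$,*
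$$I_N^*\asymp\Lambda(1/\varepsilon),\qquad 0<\varepsilon\le1,\tag{2.8}$$
$$R_N\asymp\frac1{N\Lambda(s_*)},\qquad 0\le\varepsilon\le1.\tag{2.9}$$
*The estimator $\hat\theta_N$ satisfies (B) and attains the order (2.9).*

**Corollary 2.1.** *(i) Let $L\ge L_0(\alpha)$. The product $NI_N^*R_N$ is bounded over $N\ge2$ and $0<\varepsilon\le1$ if and only if $\alpha>1/4$. For $\alpha<1/4$ it is of order $\max\{1,(\varepsilon s_1)^{4\alpha-1}\}$.*

*(ii) For all $N\ge2$ and $0<i^*\le i<\infty$, there is a symmetric location model with $I(\eta)\asymp i$ for all $\eta$ and $I_N^*\asymp i^*$, in which an estimator satisfying (B) has maximal variance of order $1/(Ni^*)$. Here the constants are absolute.*

**Theorem 2.3.** *Let $\varepsilon=0$, $0<\alpha<1$ and $L\ge L_0(\alpha)$. Then*
$$R_N\asymp\begin{cases}N^{-3/(2\alpha+1)},&\alpha>1/4,\\ (N^2\log N)^{-1},&\alpha=1/4,\\ N^{-4/(4\alpha+1)},&\alpha<1/4.\end{cases}\tag{2.10}$$
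*For $N\ge4$, one unbiased estimator attains this order for all such $\alpha$ and $L$.*

Part (ii) of the corollary says that, in order of magnitude, (2.4) is the best bound that can be expressed through $N$, $I_E$ and $I_N^*$. Part (i) shows where such bounds cease to describe the problem.

There are three ranges. If $1/\varepsilon\le s_0$, the ordinary Cramér–Rao bound has the right order. If $s_0\ll1/\varepsilon\le s_1$, then $I_N^*/I\to0$, so the minimax relative error in estimating the score function tends to one. The small estimable part nevertheless determines $R_N$, and for $\alpha<1/4$ it keeps growing like a power of $1/\varepsilon$. Beyond $s_1$, a further decrease of $\varepsilon$ no longer changes the order of $R_N$, although $I_N^*$ increases without bound if $\alpha\le1/4$.

For comparison, when $\eta$ is known, the classical theory of Le Cam (1973) and Ibragimov and Has'minskii (1981) gives an error $t$ determined by $Nw(t)^2\asymp1$. For $\varepsilon=0$ its square is $N^{-1/\alpha}$, so ignorance of the shape costs a power of $N$ for every $\alpha<1$. For $\varepsilon=N^{-1/(2\alpha)}$ the known-shape error still has the Cramér–Rao order, and yet (2.4) is too small by a power of $N$ if $\alpha<1/4$.

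Adaptive estimation for a fixed symmetric shape was established by Stone (1975), and its nonuniformity by Klaassen (1979). Gupta, Lee and Price (2023) give a finite sample upper bound in terms of the Fisher information after Gaussian smoothing at a radius of order $N^{-1/13}$. A remark in Section 3 shows that this exponent cannot be raised above $1/3$. Compton and Valiant (2025) nearly attain the two-point testing rate for centred mixtures of symmetric log-concave densities, and prove that this is impossible for all symmetric unimodal densities. Wang and Gao (2026) treat symmetric log-concave densities, including those with infinite information. To our knowledge, the matching bounds (2.8)–(2.10) are new.

Several ideas are borrowed. Dalalyan, Golubev and Tsybakov (2006) use weighted Fourier criteria and a prior on the shape to find the second order term of the risk for a smooth signal in white noise. Butucea and Vandekerkhove (2014) use Fourier contrasts of $U$-statistic type for symmetric components. Weights like $\kappa$, and thresholds beyond which the Cramér–Rao bound is not attained, are familiar in Gaussian time delay estimation (Knapp and Carter (1976), Weiss and Weinstein (1983)). The resolution $1/s_1$ and the chi-square argument below come from Ingster's (1987) work on testing, and the threshold $1/4$ also occurs for quadratic functionals (Bickel and Ritov (1988)). Finally, the last rate in (2.10) is that of Prakasa Rao (1968) for locating a cusp of order $2\alpha$ from $N^2$ independent observations.

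## 3. PROOF OF THE THEOREMS

**Proof of Theorem 2.1.** We may assume that $\sigma^2_{\eta\theta}(T_N)<\infty$. Formula (2.17) of KVZ states that (A) and (B) then imply $E\,T_N\sum_j\tau_E(X_j)=1$. Hence $Y=\lambda T_N-N^{-1}\sum_j\tau_E(X_j)$ satisfies
$$N\sigma^2(Y)=\lambda^2N\sigma^2(T_N)-2\lambda+I_E .$$

Let $\Psi=(\psi(X_j;\theta))_{j\le N}$ and $\Pi_iY=E(Y\mid\Psi,X_i)-E(Y\mid\Psi)$. The $X_i$ are independent given $\Psi$, so the $\Pi_i$ are mutually orthogonal projections. We can write $\Pi_iT_N=J_{Ni}(X_i)$, where the function $J_{Ni}$ depends only on the $\psi(X_j;\theta)$ with $j\ne i$ and, by sufficiency, not on $\eta$. The estimator of KVZ is $J_N=\sum_iJ_{Ni}$. Since $\Pi_iY=\lambda J_{Ni}(X_i)-\tau_C(X_i)/N$, the Bessel and Cauchy–Schwarz inequalities give
$$\sigma^2(Y)\ge\sum_i\Delta_{\eta\theta}(\lambda J_{Ni},\tau_C/N)\ge N^{-1}\Delta_{\eta\theta}(\lambda J_N,\tau_C).$$
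This is (2.3). If $V=N\sup_\eta\sigma^2_{\eta\theta}(T_N)$ is finite, take $\lambda=1/V$ and $\hat\tau=J_N/V$ to obtain $I_N^*\ge1/V$. ∎

We turn to the location model and take $\theta=0$ unless stated otherwise. Let $\phi$ be the characteristic function of $\eta$, which is real, and put $\Phi(v)=\int_0^v\xi^2\phi^2(\xi)\,d\xi$.

**Lemma 3.1.** *Uniformly in $\eta\in H$, finite $v\in[1/4,1/\varepsilon]$, finite $s\in[1,1/\varepsilon]$ and $0<t\le4$,*
$$\Phi(v)\asymp v^{2-2\alpha},\tag{3.1}$$
$$\int_0^s\phi^2(\xi)(1-\cos\xi t)\,d\xi\asymp t^2\min(s,1/t)^{2-2\alpha}.\tag{3.2}$$

**Proof.** By Plancherel's theorem, (2.5) and the bound $\eta\le L$,
$$\frac2\pi\int_0^\infty\phi^2(\xi)(1-\cos\xi t)\,d\xi=\|\eta(\cdot+t)-\eta\|_2^2\le Ct^{2\alpha}\quad\text{for all }t>0 .$$
For $\xi\ge v$, the average of $1-\cos\xi t$ over $t\in[0,2/v]$ is at least $1/2$. Hence, for all $v>0$,
$$\int_v^\infty\phi^2\le Cv^{-2\alpha},\qquad \Phi(v)\le\int_0^v2u\int_u^\infty\phi^2(\xi)\,d\xi\,du\le Cv^{2-2\alpha}.\tag{3.3}$$

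Let $1\le b\le v\le1/\varepsilon$ and $t=b/v$, so that $\varepsilon\le t\le1$. Then
$$L^{-2}b^{2\alpha}v^{-2\alpha}\le\omega(\eta,t)^2\le b^2v^{-2}\Phi(v)+Cv^{-2\alpha}.$$
Fixing $b$ with $L^{-2}b^{2\alpha}\ge2C$ gives the lower bound in (3.1) for $v\ge b$. For $1/4\le v\le b$ it follows from $\phi\ge\cos1$ on $[0,1]$.

For (3.2) take $v=\min(s,1/t)$. The integral over $[0,v]$ is of order $t^2\Phi(v)$. If $v<s$, the remainder is at most $Cv^{-2\alpha}=Ct^2v^{2-2\alpha}$ by (3.3). ∎

For $s$ as in the lemma define
$$D_s(t)=\frac1\pi\int_0^s\kappa\,\phi^2\,(1-\cos\xi t)\,d\xi,\qquad G_s(t)=\int_0^s\kappa\,\xi^{-2\alpha-1}\min(1,\xi t)^2\,d\xi .$$
The right-hand side of (3.2) is of the order of $\int_0^s\xi^{-2\alpha-1}\min(1,\xi t)^2d\xi$. Moreover, $\kappa1_{[0,s]}$ is nonincreasing and equals $1$ on $[0,1]$, so it is a mixture of indicators of intervals $[0,s']$ with $1\le s'\le s$. The lemma therefore yields
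$$D_s(t)\asymp G_s(t)\quad(0<t\le4),\qquad A_s:=\frac1\pi\int_0^s\kappa\,\xi^2\phi^2\,d\xi\asymp\Lambda(s).\tag{3.4}$$
We shall also use that
$$G_s(t)/t^{2\alpha}\text{ is nondecreasing},\qquad G_s(2t)\le4G_s(t),\qquad G_s(t)=t^2\Lambda(s)\ \text{ for }t\le1/s.\tag{3.5}$$
The first assertion follows on substituting $y=\xi t$, and the others are immediate.

**Proof of Theorem 2.2.** There are four inequalities to prove.

*The upper bound for $R_N$.* The estimator $\hat\theta_N$ is translation equivariant and odd, and $|\hat\theta_N-\theta|\le2$. It is therefore unbiased. Densities in the model at $L_1$-distance less than $1$ have overlapping supports, so their centres are at most $2$ apart. Thus (B) holds.

Take $s=s_*$ and drop this subscript. Put $W=M-EM$ and note that $EM(0)-EM(t)=D(|t|)$. Let $p=4/\alpha$ and $|Y|_p=(E|Y|^p)^{1/p}$. We claim that for $\delta=|t-t'|\le4$,
$$|W(t)-W(t')|_p\le C\{G(\delta)/N\}^{1/2}.\tag{3.6}$$

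Put $q=K(\cdot-t)-K(\cdot-t')$ and $g(x)=Eq(x+X_1)$. The Fourier transform of $q$ vanishes outside $[-s_*,s_*]$ and has squared modulus $2\kappa(|\xi|)^2(1-\cos\xi\delta)$ there. That of $g$ has an additional factor $\phi$. We have $\kappa\le1$, $\kappa\le N\xi^{-2\alpha-1}$, $s_*\le N^2$ and $\int_0^\infty\kappa\le Cs_0\le CN$. Plancherel's theorem and the Cauchy–Schwarz inequality now give
$$\|q\|_2^2\le CNG(\delta),\qquad \|q\|_\infty\le N\|q\|_2,\qquad \|g\|_2^2\le2D(\delta),\qquad \|g\|_\infty^2\le CND(\delta).\tag{3.7}$$

Hoeffding's decomposition reads
$$W(t)-W(t')=\frac2N\sum_i\{g(X_i)-Eg(X_1)\}+\frac1{N(N-1)}\sum_{i\ne j}h(X_i,X_j),$$
where $h(x,y)=q(x+y)-g(x)-g(y)+Eg(X_1)$. By Bernstein's inequality, the first term has $p$-norm at most $C(N^{-1/2}\|g\|_2+N^{-1}\|g\|_\infty)$.

For the second term we use a consequence of the exponential inequality of Giné, Latała and Zinn (2000, Section 3). For a bounded symmetric kernel with $Eh(x,X_1)=0$ for all $x$,
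$$\Big|\sum_{i\ne j}h(X_i,X_j)\Big|_p\le C_p\Big\{N\sup_x\big(Eh^2(x,X_1)\big)^{1/2}+\|h\|_\infty\Big\}.$$
In our case $Eh^2(x,X_1)\le4L\|q\|_2^2$ and $\|h\|_\infty\le4\|q\|_\infty$. Together with (3.7) and (3.4), this proves (3.6).

The process $W$ is continuous. For $u\le4$, chaining over the grids of mesh $2^{-m}u$ in $[-u,u]$ and using (3.5) gives
$$\Big|\sup_{|t|\le u}|W(t)-W(0)|\Big|_p\le C\sum_{m\ge0}2^{m/p}\{G(2^{-m}u)/N\}^{1/2}\le C\{G(u)/N\}^{1/2},\tag{3.8}$$
since $1/p<\alpha$.

Let $Z\le4$ be the largest absolute value of a maximizer of $M$ on $[2\bar X-2,2\bar X+2]$. This interval contains $0$, so every maximizer $t$ satisfies $W(t)-W(0)\ge D(|t|)$. By (3.4), (3.5), (3.8) and Markov's inequality,
$$P(u/2<Z\le u)\le C\{NG(u)\}^{-p/2},\qquad 0<u\le4.\tag{3.9}$$

Put $r=\{N\Lambda(s_*)\}^{-1/2}$. Because $s_*\le s_1$,
$$N\Lambda(s_*)\ge\tfrac12N\kappa(s_*)s_*^{2-2\alpha}=\tfrac12s_*^2\min(Ns_*^{-2\alpha},\,N^2s_*^{-4\alpha-1})\ge\tfrac12s_*^2 .$$
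Thus $r/2\le1/s_*$ and $NG(r/2)=1/4$. By (3.5), $NG(u)\ge\frac14(u/r)^{2\alpha}$ for $u\ge r$, and then (3.9) is at most $C(r/u)^4$. Summing over $u=4\cdot2^{-m}\ge r$, we obtain
$$E\hat\theta_N^2\le EZ^2\le r^2+C\sum_ur^4u^{-2}\le Cr^2 .$$

*The lower bound for $I_N^*$.* Let $s=1/\varepsilon$ and $\hat\tau(x)=-\lambda N^{-1}\sum_jK_s'(x+X_j)$, with $\lambda>0$. Every estimator with finite integrated error satisfies
$$I(\eta)-\Delta_{\eta0}(\hat\tau,\tau)=E\int(-2\hat\tau\eta'-\hat\tau^2\eta).\tag{3.10}$$
For the present one, $E\hat\tau=-\lambda K_s'*\eta$, so the first term on the right equals $2\lambda A_s$. Also
$$E\int\hat\tau^2\eta\le L\lambda^2\big(\|K_s'*\eta\|_2^2+N^{-1}\|K_s'\|_2^2\big)\le L\lambda^2\{A_s+\Lambda(s)\}.$$
By (3.4), a small constant $\lambda$ makes (3.10) at least $c\Lambda(s)$ for all $\eta\in H$.

*A family of shapes.* The two remaining inequalities use a prior on $H$. Let $\chi$ be an orthonormal wavelet of class $C^2$ with $\int\chi=0$ and support in $[0,\ell]$, where $\ell$ is a positive integer (Daubechies (1992)). For $j\ge0$ and $0\le k<2^j$ put
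$$\chi_{jk}(x)=(\ell2^{j+1})^{1/2}\chi(\ell2^{j+1}x-k),\qquad e_{jk}(x)=2^{-1/2}\chi_{jk}(|x|).$$
The $e_{jk}$ are even and orthonormal, have integral zero, and vanish outside $[-\frac12,\frac12]$. At each level their supports have bounded overlap, so $\sum_k|e_{jk}|\le C2^{j/2}$.

For the same reason, $\rho_j=\sum_kc_{jk}e_{jk}$ satisfies $\|\rho_j''\|_2\le C4^j\|\rho_j\|_2$. For $i\le j$, integration by parts then gives
$$\Big|\int\rho_i'\rho_j'\Big|\le C2^{i-j}(2^i\|\rho_i\|_2)(2^j\|\rho_j\|_2).$$
Summing over $i$ and $j$, we find for finite sums that
$$\Big\|\sum_{j,k}c_{jk}e_{jk}'\Big\|_2^2\le C\sum_{j,k}4^jc_{jk}^2.\tag{3.11}$$

Let $\eta_0(x)=\frac34\min(1,2-2|x|)^2$ on $[-1,1]$, and zero elsewhere. This density equals $\frac34$ on $[-\frac12,\frac12]$ and has a Lipschitz square root. For coefficients $|\zeta_{jk}|\le1$ put
$$\eta_\zeta=\eta_0+\rho,\qquad \rho=\sum_{j,k}a_j\zeta_{jk}e_{jk},\qquad a_j=\gamma2^{-j(\alpha+1/2)}.$$
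Choose $\gamma=\gamma(\alpha)\le\frac14$ so small that always $|\rho|\le\frac14$. Then $\eta_\zeta$ is a symmetric density, and $\frac12\le\eta_\zeta\le1$ on $[-\frac12,\frac12]$. For $1\le s\le\infty$, let $\pi_s$ be the prior under which the $\zeta_{jk}$ with $2^j\le s$ are independent uniform signs and the others vanish.

We check that $\pi_{1/\varepsilon}$ is carried by $H$. By orthonormality and (3.11), for $t\le1$,
$$\omega(\rho,t)\le C\sum_{2^j\le1/\varepsilon}2^{-j\alpha}\min(1,2^jt)\le Cw(t).$$
Since $\eta_\zeta^{1/2}=\eta_0^{1/2}+(\frac34+\rho)^{1/2}-(\frac34)^{1/2}$ and $t\le w(t)$, also $\omega(\eta_\zeta^{1/2},t)\le Cw(t)$.

In the other direction, $\chi_{jk}$ has integral zero and is supported on an interval $S_{jk}$ of length $2^{-j-1}$. For $2^j\le1/\varepsilon$, therefore,
$$\tfrac12\gamma^22^{-2j\alpha}=\sum_k\Big(\int\eta_\zeta\chi_{jk}\Big)^2\le\sum_k2^j\iint_{S_{jk}^2}\{\eta_\zeta(x)-\eta_\zeta(y)\}^2dx\,dy\le\ell\,\omega(\eta_\zeta,2^{-j})^2 .$$
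Given $t\le1$, take the largest $j$ with $2^{-j}\ge\max(t,\varepsilon)$. Subadditivity of $\omega$ gives $\omega(\eta_\zeta,t)\ge2^{j-1}t\,\omega(\eta_\zeta,2^{-j})\ge cw(t)$. The constants in this construction depend only on $\alpha$, so $\eta_\zeta\in H$ as soon as $L\ge L_0(\alpha)$.

Next let $s<\infty$, and let $\bar\eta$ be the posterior mean of $\eta$ under $\pi_s$, given $n\le N$ observations with $\theta=0$. We claim that
$$E\,I(\bar\eta)\le C\Lambda(s),\tag{3.12}$$
where the expectation includes the prior. We have $\bar\eta=\eta_{\bar\zeta}$, with $\bar\zeta$ the posterior mean of $\zeta$. By (3.11),
$$I(\bar\eta)\le I(\eta_0)+C\sum_{j,k}4^ja_j^2\bar\zeta_{jk}^2 .$$
Revealing all signs except $\zeta_{jk}$ can only increase the second moment of its posterior mean. Given those signs, let $\eta_\pm$ be the two possible shapes and $p_\pm$ their $n$-fold products. The second moment is then
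$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(p_+^{1/2}-p_-^{1/2})^2\le n\int(\eta_+^{1/2}-\eta_-^{1/2})^2\le2Na_j^2 .$$
It is also at most $1$, so $E\bar\zeta_{jk}^2\le\kappa(2^j)$. Hence
$$EI(\bar\eta)\le C+C\sum_{2^j\le s}2^{j(2-2\alpha)}\kappa(2^j)\le C\Lambda(s),$$
which is (3.12).

*The upper bound for $I_N^*$.* Average (3.10) over the finitely supported prior $\pi_{1/\varepsilon}$. Estimators with infinite error at one of its points may be ignored. The average equals
$$E\int(-2\hat\tau\bar\eta'-\hat\tau^2\bar\eta)\le EI(\bar\eta)\le C\Lambda(1/\varepsilon).$$
This completes the proof of (2.8).

*The lower bound for $R_N$.* Let $m_{s,\theta}(x)=\int\prod_{i\le N}\eta(x_i-\theta)\,d\pi_s(\eta)$, and let $d(\cdot,\cdot)$ denote half the $L_1$-distance. We treat the levels below and above $s_*$ separately.

The function $F=m_{s_*,0}^{1/2}$ is Lipschitz, being the Euclidean norm of finitely many Lipschitz functions. It is even in each coordinate, so its partial derivatives are orthogonal in $L_2(\mathbb R^N)$. The conditional density of $x_i$ given the other coordinates is the posterior mean $\bar\eta$ based on $N-1$ observations. Hence $\int(\partial_iF)^2=\frac14EI(\bar\eta)$, and (3.12) gives
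$$d(m_{s_*,0},m_{s_*,\delta})^2\le\int\big(m_{s_*,0}^{1/2}-m_{s_*,\delta}^{1/2}\big)^2\le\delta^2\int\Big(\sum_i\partial_iF\Big)^2\le C\delta^2N\Lambda(s_*).\tag{3.13}$$

We now show that the finer levels cannot be detected:
$$d(m_{1/\varepsilon,\theta},\,m_{s_*,\theta})\le1/8\quad\text{for all }\theta.\tag{3.14}$$
We may take $\theta=0$ and $s_*=s_1<1/\varepsilon$. Suppose first that $\varepsilon>0$. Fix the signs with $2^j\le s_1$, and let $\eta_1$ be the density they define. Let $\zeta$ and $\zeta'$ be independent copies of the vector of remaining signs, and let $B$ be the matrix with entries $a_ja_{j'}\int e_{jk}e_{j'k'}/\eta_1$, indexed by those signs. The chi-square divergence of the conditional mixture from the $N$-fold product of $\eta_1$ is
$$E(1+\zeta^TB\zeta')^N-1\le E\exp(N\zeta^TB\zeta')-1.\tag{3.15}$$
Here we used that $1+\zeta^TB\zeta'$ is nonnegative, being the integral of a product of two densities divided by $\eta_1$.

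In the order of symmetric matrices, $0\le B\le2\,\mathrm{diag}(a_j^2)$. Consequently
$$N^2\,\mathrm{tr}\,B^2\le4\gamma^4N^2\sum_{2^j>s_1}2^{-j(4\alpha+1)}\le8\gamma^4\le1/32 .$$
Since $\cosh x\le e^{x^2/2}$, replacing first $\zeta$ and then $\zeta'$ by a standard normal vector can only increase the right-hand side of (3.15). It is therefore at most
$$\det(\mathrm{Id}-N^2B^2)^{-1/2}-1\le(1-N^2\,\mathrm{tr}\,B^2)^{-1/2}-1\le1/16 .$$
The distance $d$ is at most half the square root of the chi-square divergence. Averaging over the fixed signs proves (3.14). The case $\varepsilon=0$ follows because $m_{s,0}\to m_{\infty,0}$ uniformly on $[-1,1]^N$ as $s\to\infty$.

Take $\delta=c\{N\Lambda(s_*)\}^{-1/2}$, with $c$ so small that (3.13) is at most $1/16$. Then $d(m_{1/\varepsilon,0},m_{1/\varepsilon,\delta})\le\frac12$, and every estimator has maximal risk at least
$$\frac12\int\big\{T_N^2\,m_{1/\varepsilon,0}+(T_N-\delta)^2m_{1/\varepsilon,\delta}\big\}\ge\frac{\delta^2}4\int\min(m_{1/\varepsilon,0},m_{1/\varepsilon,\delta})\ge\frac{\delta^2}8 .$$
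This proves (2.9). ∎

**Remark.** The last step also shows that every estimator errs by at least $\delta/2$ with probability at least $1/4$ for some $(\eta,\theta)$. Let $\varepsilon=0$ and $0<b\le1$. By (3.1) and $\eta\le L$, the convolution of $\eta$ with a normal density of standard deviation $b$ has Fisher information $I_b\ge c\Phi(1/b)\ge cb^{2\alpha-2}$. If $b=N^{-\beta}$ with $\beta>1/3$ and $\alpha$ is close to $1$, then $(NI_b)^{-1/2}=o(\delta)$. Thus an error bound of order $(NI_b)^{-1/2}$, as in Gupta, Lee and Price (2023), cannot hold uniformly at such radii.

**Proof of Corollary 2.1.** By Theorem 2.2, $NI_N^*R_N\asymp\Lambda(1/\varepsilon)/\Lambda(s_*)$, and (i) follows from (2.6).

For (ii) take $\alpha=1/2$ and $L=L_0(1/2)$. The ratio $\varepsilon^{-1}/\Lambda(1/\varepsilon)$ is continuous in $\varepsilon$, equals $1$ at $\varepsilon=1$, and tends to infinity as $\varepsilon\to0$. Choose $\varepsilon$ so that it equals $i/i^*$. Multiplying the observations by $b=(i\varepsilon)^{-1/2}$ divides $I$ and $I_N^*$ by $b^2$ and multiplies variances by $b^2$. This gives the required model. ∎

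**Proof of Theorem 2.3.** The rates follow from (2.9) and (2.6). To remove the dependence on $\alpha$, let $n=\lfloor N/2\rfloor$, $v=N^{1/8}$ and
$$\hat\Phi=\binom n2^{-1}\sum_{i<j\le n}\int_0^v\xi^2\cos\xi(X_i-X_j)\,d\xi .$$
Let $\hat\alpha$ solve $\hat\Phi=v^{2-2\hat\alpha}$ if there is a solution in $(0,1)$, and put $\hat\alpha=1/2$ otherwise. Compute the estimator defined after (2.7) from the remaining $N-n$ observations, with $\varepsilon=0$ and with $\hat\alpha$ in place of $\alpha$. Given the first $n$ observations, it is unbiased and its error is at most $2$. In particular, we need only consider large $N$.

The $U$-statistic $\hat\Phi$ has mean $\Phi(v)\asymp v^{2-2\alpha}$ and a kernel bounded by $v^3$. By the inequality of Hoeffding (1963),
$$P\big(|\hat\Phi-\Phi(v)|>\Phi(v)/2\big)\le2\exp(-cN^{1/4}).$$
This event contributes a negligible amount to the risk. Outside it, $|\hat\alpha-\alpha|\le C/\log N$.

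In that case (3.2) remains true with $\hat\alpha$ in place of $\alpha$ for $1\le s\le N^2$, because $1/4\le\min(s,1/t)\le N^2$. The proof of the upper bound for $R_N$ used (2.5) only through (3.2), and its constants are uniform for exponents in compact subsets of $(0,1)$. The conditional risk is therefore at most $C/\{N\tilde\Lambda(\tilde s_1)\}$, where the tilde indicates that $(\alpha,N)$ is replaced by $(\hat\alpha,N-n)$.

The integrands of $\tilde\Lambda$ and $\Lambda$ are of the same order on $[1,N^2]$, and their integrals over $[0,1]$ are of order one. Moreover $\tilde s_1\asymp s_1$ and $\Lambda(2s)\le4\Lambda(s)$. Hence $\tilde\Lambda(\tilde s_1)\asymp\Lambda(s_1)$, which gives the order (2.10). ∎

## REFERENCES

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50**, 381–393.

Butucea, C. and Vandekerkhove, P. (2014). Semiparametric mixtures of symmetric distributions. *Scand. J. Statist.* **41**, 227–239.

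Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.* **34**, 169–201.

Daubechies, I. (1992). *Ten Lectures on Wavelets*. SIAM, Philadelphia.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*, 13–38. Birkhäuser, Boston.

Gupta, S., Lee, J. C. H. and Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. *Proc. Conference on Learning Theory*. arXiv:2306.16573.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

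Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* **31**, 333–337.

Klaassen, C. A. J. (1979). Nonuniformity of the convergence of location estimators. *Proc. Second Prague Symposium on Asymptotic Statistics*, 251–258. North-Holland, Amsterdam.

Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.* **15**, 1548–1562.

Klaassen, C. A. J., van der Vaart, A. W. and van Zwet, W. R. (1988). On estimating a parameter and its score function, II. *Statistical Decision Theory and Related Topics IV*, Vol. 2, 281–288. Springer, New York.

Klaassen, C. A. J. and van Zwet, W. R. (1985). On estimating a parameter and its score function. *Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 827–839. Wadsworth, Monterey.

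Knapp, C. H. and Carter, G. C. (1976). The generalized correlation method for estimation of time delay. *IEEE Trans. Acoust. Speech Signal Process.* **24**, 320–327.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38–53.

Prakasa Rao, B. L. S. (1968). Estimation of the location of the cusp of a continuous density. *Ann. Math. Statist.* **39**, 76–87.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3**, 267–284.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Weiss, A. J. and Weinstein, E. (1983). Fundamental limitations in passive time delay estimation, Part I: Narrow-band systems. *IEEE Trans. Acoust. Speech Signal Process.* **31**, 472–486.
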